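# A Short Convergence Proof for the Jacobian-Free HSS Method for Weakly Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Amiri, Darvishi, Cordero and Torregrosa for the JFHSS and JFGPSS methods for $Ax=\varphi(x)$, with $A$ positive definite. We assume that $\|A^{-1}\varphi'\|\le L$ on an explicit ball around the initial guess and that, as in the original proof, the inner tolerance is at most $\eta/\operatorname{cond}(A)$. Three triangle inequalities then give linear convergence whenever $L(1+\eta)+\eta<1$. This condition is sharp and weaker than the original $L<(1-\eta)^2$, and no lower bound on the number of inner iterations is needed. The original estimates follow when the intermediate tolerance is $\eta$. For other intermediate tolerances, one upper limit has to be read as a supremum. Examples show that none of these qualifications can simply be dropped.

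**Keywords:** weakly nonlinear system; HSS method; JFHSS method; inexact Picard iteration; semilocal convergence

## 1. Introduction

Let $\varphi:D\subseteq\mathbb C^m\to\mathbb C^m$, and let $A\in\mathbb C^{m\times m}$ be positive definite, that is, $\operatorname{Re}v^*Av>0$ for $v\ne0$. We are interested in the system

$$G(x)=\varphi(x)-Ax=0. \tag{1}$$

Such a system is called weakly nonlinear when its linear term dominates. The Picard iteration $Ax^{(n+1)}=\varphi(x^{(n)})$ is then a natural alternative to Newton's method, because it requires no derivative of $\varphi$.

Bai [2] studied two-stage methods, in which each Picard equation is solved by an inner iteration. Bai, Golub and Ng [3] introduced the Hermitian/skew-Hermitian splitting (HSS) iteration, and Bai and Yang [4] used it as the inner solver in their Picard-HSS method. Amiri et al. [1] proposed the Jacobian-free HSS (JFHSS) method, whose inner loops are controlled by relative residuals, as in the inexact Newton methods of Dembo, Eisenstat and Steihaug [5]. They also proposed a variant, JFGPSS, built on the generalized positive-definite and skew-Hermitian splitting (GPSS) [6].

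The proof in [1] is the only one of their convergence theorem that we know. It expands an outer step as a sum over all intermediate corrections, estimates each term through powers of the HSS iteration matrix, and compensates for the resulting losses with a lower bound on the number of inner iterations.

Here we compare each new iterate directly with the exact Picard iterate. The stopping test already says that the two are close, so the expansion, the matrix powers and the iteration count all disappear. What remains is the proof of the contraction principle with one extra term. It treats both methods at once and gives better constants.

The ingredients are classical. Perturbed contractions are treated by Ortega and Rheinboldt [7] (Section 12.2), and contractions under relative perturbations appear, for instance, in [8] (Section 5.1). Birken [9] studied Picard iterations with a relative residual test, passing from residuals to errors through the condition number. That step is also in [1], as is a recursion for $\|A^{-1}G(x^{(n)})\|$ with larger constants than ours. Our contribution is the shorter route to the theorem, its sharp form, and the identification of the hypotheses it needs.

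Section 2 recalls the algorithm and the statement in [1]. Section 3 contains the proof, Section 4 tests the hypotheses on examples, and Section 5 concludes.

## 2. The Algorithm

Throughout, $\|\cdot\|$ denotes a vector norm and its induced matrix norm, and $\kappa=\operatorname{cond}(A)=\|A\|\|A^{-1}\|\ge1$.

### 2.1. HSS and GPSS Iterations

Fix $\alpha>0$ and a splitting

$$A=P+Q,\qquad \operatorname{Re}v^*Pv>0,\quad \operatorname{Re}v^*Qv\ge0\quad(v\neq0). \tag{2}$$

HSS takes $P=\frac12(A+A^*)$ and $Q=\frac12(A-A^*)$. GPSS takes a positive definite $P$ and a $Q$ with positive semidefinite Hermitian part, so it also satisfies (2). One *sweep* for the system $As=b$ is

$$\begin{cases}(\alpha I+P)s_{l+\frac12}=(\alpha I-Q)s_l+b,\\ (\alpha I+Q)s_{l+1}=(\alpha I-P)s_{l+\frac12}+b.\end{cases} \tag{3}$$

It multiplies the error $s_l-A^{-1}b$ by

$$T=(\alpha I+Q)^{-1}(\alpha I-P)(\alpha I+P)^{-1}(\alpha I-Q).$$

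We need only the fact that *the sweeps converge*. For completeness, here is the standard argument [3,10]. For $X=P,Q$, the identity

$$\|(\alpha I+X)v\|_2^2-\|(\alpha I-X)v\|_2^2=4\alpha\operatorname{Re}v^*Xv$$

shows that $\alpha I+X$ is invertible and that $C_X=(\alpha I-X)(\alpha I+X)^{-1}$ satisfies $\|C_P\|_2<1$ and $\|C_Q\|_2\le1$. Since $T$ is similar to $C_PC_Q$, we have $T^l\to0$.

### 2.2. JFHSS and JFGPSS Iterations

Given $x^{(n)}$ and $\mathrm{tol}_n\in(0,1)$, put $G_n(x)=\varphi(x^{(n)})-Ax$ and $x_0^{(n)}=x^{(n)}$. The next iterate is computed as follows.

1. For $k=0,1,\dots$, apply (3) with $b=G_n(x_k^{(n)})$ and $s_0=0$ until
$$\|G_n(x_k^{(n)})-As_l\|\le\eta_k^{(n)}\|G_n(x_k^{(n)})\|, \tag{4}$$
and set $x_{k+1}^{(n)}=x_k^{(n)}+s_l$.

2. Stop at the first $k=k_n\ge1$ for which
$$\|G_n(x_k^{(n)})\|\le\mathrm{tol}_n\|G_n(x_0^{(n)})\|, \tag{5}$$
and set $x^{(n+1)}=x_{k_n}^{(n)}$.

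We omit the outer stopping test, which only truncates the sequence. If an iterate solves (1), the sequence is constant from then on.

### 2.3. The Known Convergence Statement

Theorems 1 and 2 of [1] concern HSS and GPSS, respectively. They assume that $\varphi'$ is continuous on an open set $N_0\subset D$, with $\|A^{-1}\varphi'\|\le L<(1-\eta)^2$ there, and that $\|A^{-1}G(x^{(0)})\|\le\mathcal M$. Here $\eta$ is the tolerance of the intermediate iterations. With $\theta=\|T\|$, they also require the lower limit $l_*^n$ of the sweep counts in step $n$ to satisfy

$$l_*^n>\left\lceil\frac{\ln\big((1-\eta)(1-\eta^{k_{n-1}})/L-1\big)}{\ln\theta}\right\rceil. \tag{6}$$

We take the exponent to be $k_{n-1}$, the one produced by the proof in [1]. Put

$$\delta=\limsup_{n\to\infty}\frac{1+\theta^{l_*^n}}{1-\eta},\qquad \rho_n=\frac{1+\theta^{l_*^n}}{1-\eta}L+\eta^{k_{n-1}},\qquad \rho=\limsup_{n\to\infty}\rho_n. \tag{7}$$

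The conclusion is that the iterates are well defined, converge to a root of $G$, and satisfy

$$\|x^{(n+1)}-x^{(n)}\|\le\delta\mathcal M\rho^n, \tag{8}$$

$$\|x^{(n+1)}-x^{(0)}\|\le\frac{\delta\mathcal M}{1-\rho}. \tag{9}$$

The role of (6) is to secure $\rho<1$, which (9) presupposes.

The proof in [1] uses two further hypotheses. It explicitly sets the tolerance in (4) to $\eta/\kappa$. It also applies the mean value theorem between iterates, which must therefore remain in $N_0$. We state both as assumptions, since the result is false if either is omitted (Examples 2 and 3).

## 3. Convergence of the Method

**Theorem 1.** *Let $A$ have a splitting (2), and let $\alpha>0$. Let $\varphi$ be continuously differentiable on an open set $N_0\subset D$, with $\|A^{-1}\varphi'(x)\|\le L$ there, and let $\|A^{-1}G(x^{(0)})\|\le\mathcal M$. Suppose that $\eta>0$ satisfies*

$$q:=L(1+\eta)+\eta<1,$$

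*and that*

- **(A1)** *the tolerances in (4) satisfy $0<\eta_k^{(n)}\le\eta/\kappa$;*
- **(A2)** *$N_0$ contains the closed ball $B$ with center $x^{(0)}$ and radius $R=(1+\eta)\mathcal M/(1-L)$.*

*Then, for any $\mathrm{tol}_n\in(0,1)$, the iterates are well defined and converge to a point $x^*\in B$ with $G(x^*)=0$. Moreover, with $q_n=L(1+\eta^{k_n})+\eta^{k_n}\le q$,*

$$\|x^{(n+1)}-x^{(n)}\|\le(1+\eta)\mathcal M\,q_0\cdots q_{n-1},\qquad \|x^{(n+1)}-x^{(0)}\|\le R. \tag{10}$$

**Proof.** Put $F=A^{-1}\varphi$ and $r_n=\|F(x^{(n)})-x^{(n)}\|=\|A^{-1}G(x^{(n)})\|$. By the mean value inequality, $F$ is $L$-Lipschitz on $B$. We show by induction that $x^{(n)}\in B$ and $r_n\le\mathcal Mq_0\cdots q_{n-1}$. Both hold for $n=0$. Assume them for $n$, so that in particular $r_n\le\mathcal M$.

Test (4) is met after finitely many sweeps, because the sweeps converge (and $s_0=0$ passes if $b=0$). Its left-hand side equals $\|G_n(x_{k+1}^{(n)})\|$, so each correction multiplies $\|G_n\|$ by at most $\eta/\kappa<1$. Hence (5) is met as well, and

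$$\|F(x^{(n)})-x^{(n+1)}\|=\|A^{-1}G_n(x^{(n+1)})\|\le\|A^{-1}\|\Big(\frac\eta\kappa\Big)^{k_n}\|A\|\,r_n\le\eta^{k_n}r_n. \tag{11}$$

Now insert $F(x^{(n)})$ in three triangle inequalities:

$$\|x^{(n+1)}-x^{(n)}\|\le\|x^{(n+1)}-F(x^{(n)})\|+r_n\le(1+\eta^{k_n})r_n, \tag{12}$$

$$\|x^{(n+1)}-x^{(0)}\|\le\|x^{(n+1)}-F(x^{(n)})\|+\|F(x^{(n)})-F(x^{(0)})\|+r_0\le\eta\mathcal M+LR+\mathcal M=R, \tag{13}$$

$$r_{n+1}\le\|F(x^{(n+1)})-F(x^{(n)})\|+\|F(x^{(n)})-x^{(n+1)}\|\le L(1+\eta^{k_n})r_n+\eta^{k_n}r_n=q_nr_n. \tag{14}$$

Inequality (13) puts $x^{(n+1)}$ in $B$, which justifies the Lipschitz estimate in (14). This completes the induction, and (12) and (13) give (10).

Since $q_n\le q<1$, the steps are summable, so $x^{(n)}\to x^*\in B$. By continuity, $\|A^{-1}G(x^*)\|=\lim r_n=0$. $\square$

The statements of [1], for both splittings, now follow by comparing constants.

**Theorem 2.** *In Theorem 1, replace $q<1$ by the assumptions $0<\eta<1$ and $L<(1-\eta)^2$, keeping (A1) and (A2). Then, whether or not (6) holds:*

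1. *the iterates are well defined and converge to a root of $G$;*
2. *estimate (9) holds whenever $\rho<1$;*
3. *estimate (8) holds if $\mathrm{tol}_n=\eta$ for all $n$, and for arbitrary $\mathrm{tol}_n\in(0,1)$ it holds with $\sup_n\rho_n$ in place of $\rho$.*

**Proof.** We have $1+\eta\le1/(1-\eta)$, so $q\le L/(1-\eta)+\eta<1$ and Theorem 1 applies. The same inequality and (7) give

$$1+\eta\le\delta,\qquad L\le\rho,\qquad q_{n-1}\le\rho_n.$$

The first two imply $R\le\delta\mathcal M/(1-\rho)$ when $\rho<1$, which gives (9). The first and third turn (10) into (8) with $\sup_n\rho_n$. If $\mathrm{tol}_n=\eta$, one correction already satisfies (5). Then $k_n=1$ and $q_n=q$ for all $n$, so $q\le\rho$ and (8) holds as written. $\square$

**Remark 1.** The ball in (A2) lies inside the ball (9) in which [1] locates the iterates. One may instead assume just what is used tacitly in [1]: the segments joining consecutive iterates, and any limit of the iterates, lie in $N_0$. In that case omit (13). The rest of the argument gives convergence and part 3 of Theorem 2 unchanged, and summing (8) gives (9) with the same reading of $\rho$.

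**Remark 2.** The factor $\kappa$ is needed only in (11). Suppose that $L$ bounds $\|\varphi'A^{-1}\|$ and $\mathcal M$ bounds $\|G(x^{(0)})\|$. In the norm $|x|=\|Ax\|$, the map $F$ is then $L$-Lipschitz on balls in $N_0$, and (11) follows directly from $\eta_k^{(n)}\le\eta$. So Theorem 1 holds with unscaled tolerances, provided that $B$ and (10) are taken in this norm.

## 4. Examples

We use HSS and the Euclidean norm. By Section 2.1, after a total of $j$ sweeps in outer step $n$, the current point is

$$F(x^{(n)})+T^j\big(x^{(n)}-F(x^{(n)})\big). \tag{15}$$

**Example 1** (sharpness, and the upper limit in (7)). Let $0<\eta<1$, $m=1$, $\alpha=1$, $A=(1+\eta)/(1-\eta)$, $\varphi(x)=-LAx$ on $\mathbb C$, and $x^{(0)}=1$. Then $\kappa=1$, $T=-\eta$, and we may take $\mathcal M=1+L$. With $\eta_k^{(n)}=\eta$, each correction takes exactly one sweep.

If $\mathrm{tol}_n=\eta$, then (15) gives $x^{(n+1)}=-qx^{(n)}$. Thus the method converges if and only if $q<1$. Since $1+q=(1+\eta)(1+L)$, the first estimate in (10) is an equality.

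Now take $\eta=0.1$, $L=0.01$, $\mathrm{tol}_0=\eta$, and $\mathrm{tol}_n=\eta^2$ for $n\ge1$. Then $k_0=1$ and $k_n=2$ for $n\ge1$. Condition (6) holds because the quotient in it is negative, and $\delta=11/9$, $\rho=1/45$. However,

$$|x^{(2)}-x^{(1)}|=(1-\eta^2)q\mathcal M>0.1\,\mathcal M>\delta\rho\mathcal M.$$

So for general $\mathrm{tol}_n$, estimate (8) is false with the upper limit.

**Example 2** (the scaling in (A1)). Let $\alpha=1$, $A=\operatorname{diag}(4,\,1+60i)$, and $\varphi=AF$ on $\mathbb C^2$, where $F(u,v)=-\frac u4(1,1)^T$. Then $T=\operatorname{diag}(-3/5,\,0)$ and $L=\sqrt2/4$. Use the unscaled tolerance $\eta=0.1$ in both (4) and (5), and start from $x^{(0)}=(4,1)^T$. By (15), one sweep leads to

$$(-1,-1)^T+T(5,2)^T=-x^{(0)}.$$

Both tests accept this point, because

$$\|G_0(-x^{(0)})\|=12,\qquad \|G_0(x^{(0)})\|=\|(20,\,2+120i)^T\|>120.$$

By linearity, $x^{(n)}=(-1)^nx^{(0)}$ for all $n$, and the method does not converge. Yet $L<(1-\eta)^2$ and $\theta=3/5<1$. Condition (6) also holds, since $l_*^n=k_n=1$ and $0.81/L-1>1$.

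**Example 3** (the domain in (A2)). Let $m=1$, $A=1$, $\alpha=2$, $\eta=0.1$, $x^{(0)}=0$, and $\varphi(x)=2+x/4$ on $D=N_0=\{|x|<1\}$. Then $L=1/4<(1-\eta)^2$ and $\theta=1/3$, and (6) holds for every positive sweep count. Nevertheless, $G$ has no root in $D$.

## 5. Conclusions

Under (A1) and (A2), the convergence of JFHSS and JFGPSS follows from one consequence of the stopping test, inequality (11), and three triangle inequalities. The argument uses no bound on $\|T\|$ and no lower bound on the number of sweeps, and it replaces $L<(1-\eta)^2$ by the sharp condition $L<(1-\eta)/(1+\eta)$. The splitting serves only to ensure that (4) is eventually met, so Theorem 1 holds for any convergent inner solver.

## References

1. Amiri, A.; Darvishi, M.T.; Cordero, A.; Torregrosa, J.R. An efficient iterative method based on two-stage splitting methods to solve weakly nonlinear systems. *Mathematics* **2019**, *7*, 815.
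2. Bai, Z.-Z. A class of two-stage iterative methods for systems of weakly nonlinear equations. *Numer. Algorithms* **1997**, *14*, 295–319.
3. Bai, Z.-Z.; Golub, G.H.; Ng, M.K. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.* **2003**, *24*, 603–626.
4. Bai, Z.-Z.; Yang, X. On HSS-based iteration methods for weakly nonlinear systems. *Appl. Numer. Math.* **2009**, *59*, 2923–2936.
5. Dembo, R.S.; Eisenstat, S.C.; Steihaug, T. Inexact Newton methods. *SIAM J. Numer. Anal.* **1982**, *19*, 400–408.
6. Cao, Y.; Tan, W.-W.; Jiang, M.-Q. A generalization of the positive-definite and skew-Hermitian splitting iteration. *Numer. Algebra Control Optim.* **2012**, *2*, 811–821.
7. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
8. Bachmayr, M.; Schneider, R. Iterative methods based on soft thresholding of hierarchical tensors. *arXiv* **2015**, arXiv:1501.07714.
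9. Birken, P. Termination criteria for inexact fixed point schemes. *arXiv* **2013**, arXiv:1309.7766.
10. Kellogg, R.B. Another alternating-direction-implicit method. *J. Soc. Ind. Appl. Math.* **1963**, *11*, 976–979.
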